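# Causal Inference under Interference: When Is the Network Variance Irreducible?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized trial on a network, standard estimators of the average direct effect carry an extra variance term caused by interference. Covariate adjustment leaves this term unchanged, and it has been described as irreducible. We determine how much of it is irreducible when all estimators are allowed. The network is arbitrary apart from a condition that excludes dominant hubs, and the units' response functions may be arbitrarily dependent. There are three main results. (1) At every sample size, the smallest achievable value of the term is within constant factors of the value $\Lambda$ of an explicit semidefinite program on the network. This gives a necessary and sufficient condition for removing the whole term, and a sharper form gives one for being unable to remove any of it. (2) When degrees are of order $d$, we have $\chi\lesssim\Lambda\lesssim\sqrt d\,\chi$, where $\chi$ is the four-cycle clustering coefficient, and both bounds are sharp. The term is entirely removable on sparse random graphs and entirely irreducible on spatial networks. (3) Whenever removal is possible, a corrected regression estimator has the limit law it would have without interference, and the usual robust confidence interval is valid.

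*Keywords:* Average Direct Effect; Network Interference; Minimax Risk; Clustering Coefficient; Regression Adjustment

## 1 Introduction

An experiment on $n$ units assigns independent treatments $W_i\sim\text{Bernoulli}(\pi)$, with $\pi\in(0,1)$ known. The units are linked by a known network. The outcome $Y_i=f_i(W_i,X_i)$ depends on the unit's own treatment and on the fraction $X_i$ of its neighbors that are treated. The estimand is the average direct effect
$$\tau_n=\frac1n\sum_{i=1}^n\mathbb E_W\{f_i(1,X_i)-f_i(0,X_i)\},\tag{1}$$
where $\mathbb E_W$ averages over the treatments only.

Each $X_i$ is close to $\pi$ when degrees are large. However, the deviations are correlated across units, and their combined effect on an estimator is of order $n^{-1/2}$. For graphon networks and i.i.d. $f_i$, Fan, Leng and Wu (2025) show that the asymptotic variances of their linear and nonparametric adjusted estimators share the term
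$$b\,\pi(1-\pi)\{\mathbb Ef_1'(1,\pi)-\mathbb Ef_1'(0,\pi)\}^2,\tag{2}$$
where $b\ge1$ depends on the graphon. They call it an irreducible component, because no adjustment in their class changes it. We study whether any estimator can change it.

### 1.1 Literature review

Without interference, the benchmark for regression adjustment is Lin (2013). Sävje, Aronow and Hudgens (2021) show that standard estimators remain consistent under limited interference. Li and Wager (2022) discovered the extra variance term in the graphon model, and Park and Wager (2026) derive it for deterministic graph sequences that converge to a graph limit. These results describe particular estimators.

A second line of work improves precision within specified classes of adjustments. Besides Fan, Leng and Wu (2025), it includes adjustment for eigenvectors of the network (Lu, Li and Liu, 2024), adjustment for treatment-dependent variables (Lu, Wang and Zhang, 2024; Zhang, Wei and Liu, 2026), and cross-fitting (Yu, Zhao and Liu, 2026). The extra term also affects inference. With growing degrees, the interval of Yu, Zhao and Liu for the direct effect needs an additional sign condition on the bias of the variance estimator.

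Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) prove minimax bounds for exposure contrasts, such as the effect of treating a unit with no treated neighbors. Their concern is the rate of convergence. For (1) with smooth $f_i$ the rate is $n^{-1/2}$, and the cost of interference lies in the constant. This leaves the following question.

> *On which networks can the direct effect be estimated as precisely as if there were no interference, and on which is the extra variance unavoidable?*

### 1.2 Our contributions

1. **A Characterization for Every Network.** We define a semidefinite program whose value $\Lambda$ lies between $0$ and $b_n$, the finite-sample version of $b$. The irreducible variance is within constant factors of $\Lambda$. Interference is asymptotically free if and only if $\Lambda\to0$. With growing degrees, no part of the extra variance can be removed if and only if $b_n-\Lambda\to0$. No random graph model, graph limit or rank condition is used. See Theorems 2 and 3.

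2. **An Optimal Correction.** The upper bound is attained by multiplying the Horvitz–Thompson weights by quadratic polynomials in the treatments, computed from the network alone. See Theorem 1.

3. **The Role of Clustering.** A nonvanishing clustering coefficient always leaves an irreducible part. If units two steps apart have on average $o(\sqrt d)$ common neighbors, nothing is irreducible, and the order $\sqrt d$ cannot be increased. See Theorems 4 and 5.

4. **Design-Based Inference.** The criterion $\Lambda\to0$ is also necessary and sufficient for fixed populations with bounded fourth moments. When it holds, the correction restores the classical central limit theorem and confidence interval for bounded populations. See Theorems 6 and 7.

Several of our tools are borrowed. The expansion behind Theorem 1 extends Lemma 2 of Li and Wager (2022). Their PC balancing estimator is the source of the idea that the idiosyncratic part of $X_i$ carries information about the slope of $f_i$. Comparing all estimators with linear ones is a classical strategy (see Donoho, 1994). The step specific to our problem is that, among arbitrary functions of all $n$ treatments, quadratic weights suffice.

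**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and more generally for a Hilbert space norm. The operator norm is $\|\cdot\|_{op}$, and $\iota_k$ is the $k$th coordinate vector. Primes on response functions denote derivatives in the treated fraction. Let $\mathcal A=\{A\succeq0:A_{ii}\le1\text{ for all }i\}$. For a family $x=(x_1,\dots,x_n)$ in a Hilbert space, $\Gamma_x$ is its Gram matrix and
$$\|x\|_A^2=\frac1n\sum_{i,j}A_{ij}\langle x_i,x_j\rangle,\qquad \|x\|_\diamond=\max_{A\in\mathcal A}\|x\|_A.$$
In particular $\|x\|_I^2=n^{-1}\sum_i|x_i|^2$. The maximum is a semidefinite program of the kind used by Goemans and Williamson (1995). Positive constants $c,C$ may change from line to line. They depend only on $\pi$ and on the constants in the stated assumptions.

**Organization.** Section 2 gives the estimator and the characterization. Section 3 relates $\Lambda$ to the structure of the network. Section 4 treats fixed populations and covariates, and Section 5 concludes. The supplementary material contains all proofs.

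## 2 Corrected Estimators and Optimality

Let $(E_{ij})$ be the adjacency matrix of a fixed simple undirected graph, with degrees $N_i\ge1$. Let $P_{ij}=E_{ij}/N_i$, and let $p_i\in\mathbb R^n$ be the $i$th row of $P$. Put
$$d=\min_iN_i,\qquad \nu=\frac1n\sum_i\frac1{N_i},\qquad b_n=\frac1n\sum_j\Big(\sum_iP_{ij}\Big)^2.$$
The number $b_n$ is the plug-in estimator of $b$ in Fan, Leng and Wu (2025). Since $p_i^\top p_j\ge0$, we have $b_n=\|p\|_\diamond^2$. With $\sigma^2=\pi(1-\pi)$, let $\xi_i=(W_i-\pi)/\sigma$ and $s_i=p_i^\top\xi$, so that $X_i=\pi+\sigma s_i$.

**Assumption 1 (Anonymous Interference).** $Y_i=f_i(W_i,X_i)$, where each $f_i(w,\cdot)$ is twice continuously differentiable on $[0,1]$. The population $f=(f_1,\dots,f_n)$ is independent of $W$.

The $f_i$ may be deterministic, i.i.d., or correlated along the network in any manner.

**Assumption 2 (No Dominant Hubs).** $\max_j\sum_iP_{ij}\le\kappa$.

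This implies $\|\Gamma_p\|_{op}\le\kappa$ and $1\le b_n\le\kappa$. It holds if the *degrees are comparable*, by which we mean $\max_iN_i\le\kappa d$.

Write $g_i=f_i(1,\cdot)-f_i(0,\cdot)$ and $\tilde f_i=(1-\pi)f_i(1,\cdot)+\pi f_i(0,\cdot)$, and define
$$a_i=\mathbb E_Wg_i(X_i),\qquad r_i=\mathbb E_W\tilde f_i(X_i)/\sigma,\qquad \delta_i=\sigma g_i'(\pi).$$

**Assumption 3 (Moment Conditions).** For constants $K,L,B>0$ and every $i$, we have $\mathbb Er_i^2\le K^2$ and $\mathbb E\delta_i^2\le L^2$. Each of $\mathbb Ea_i^2$, $\mathbb E\sup|g_i''|^2$ and $\mathbb E\sup|\tilde f_i'|^2$ is at most $B^2$.

Let $\mathcal P$ be the set of all laws of $f$ that satisfy Assumptions 1 and 3. The Horvitz–Thompson estimator is $\hat\tau_{HT}=n^{-1}\sum_iZ_i$, where
$$Z_i=\xi_iY_i/\sigma=g_i(X_i)+\xi_i\tilde f_i(X_i)/\sigma.$$
Its counterpart without interference uses the potential outcomes $\bar f_i(w)=\mathbb E_Wf_i(w,X_i)$. It equals $\hat\tau^\circ=n^{-1}\sum_iZ_i^\circ$, where $Z_i^\circ=a_i+r_i\xi_i$. Thus $n\mathbb E(\hat\tau^\circ-\tau_n)^2\le K^2$.

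**Definition 1 (Irreducible Variance).** For an estimator $\hat\tau$, let $\mathcal I(\hat\tau)=\sup_{\mathcal P}n\mathbb E(\hat\tau-\hat\tau^\circ)^2$. The irreducible variance and the minimax risk are
$$\mathcal I_n=\inf_{\hat\tau}\mathcal I(\hat\tau),\qquad \mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal P}n\mathbb E(\hat\tau-\tau_n)^2.$$
The infima are over all measurable functions of the treatments, the outcomes and the network.

To first order, $Z_i-Z_i^\circ$ contributes $\delta_is_i$ to the error. This gives $\mathcal I(\hat\tau_{HT})=L^2b_n+O(d^{-1/2})$, which is the worst-case value of (2).

We now define the correction. Let $\mathcal U$ be the set of families $U=(U_1,\dots,U_n)$ of symmetric $n\times n$ matrices such that $U_i$ has zero diagonal and zero $i$th row. Put
$$u_i=\tfrac12\xi^\top U_i\xi,\qquad \hat\tau_U=\frac1n\sum_{i=1}^n(1-u_i)Z_i.\tag{3}$$
Because $\mathbb E\xi_j^2=1$, the product $u_is_i$ contains the linear term $(U_ip_i)^\top\xi$. This term can cancel the part of $s_i$ that is shared with other units, whatever the value of $\delta_i$. In exchange, $u_i$ adds noise, and it creates bias when $g_i$ is curved. The following program balances the three effects.

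**Definition 2 (Network Coefficient).** For $U\in\mathcal U$, let $e_i=p_i-U_ip_i$ and $m_i=p_i^\top U_ip_i$. For $t>0$, define
$$J_t(U)=\|e\|_\diamond^2+t\|U\|_\diamond^2+t\|m\|_\diamond^2,\qquad \Lambda(t)=\min_{U\in\mathcal U}J_t(U),\qquad \Lambda=\Lambda(1).$$

Taking $U=0$ gives $\Lambda(t)\le b_n$. By semidefinite duality, $\|x\|_\diamond^2=\min\{n^{-1}\sum_iw_i:\Gamma_x\preceq\operatorname{diag}(w)\}$. Schur complements then express $\Lambda(t)$ as a semidefinite program of size polynomial in $n$. Set
$$t_-=\frac{\sigma^4B^2}{4L^2},\qquad t_+=\frac{B^2+3K^2}{2L^2}.$$

**Theorem 1 (Risk of $\hat\tau_U$).** *Under Assumptions 1–3, every $U\in\mathcal U$ satisfies*
$$\mathcal I(\hat\tau_U)^{1/2}\le L\,J_{t_+}(U)^{1/2}+C\{\nu+J_1(U)/d\}^{1/2}\qquad\text{and}\qquad\mathcal I(\hat\tau_U)\le CJ_1(U).$$
*If $m=0$, then $\mathbb E_W\hat\tau_U=\tau_n$.*

Our main result is that no estimator does essentially better.

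**Theorem 2 (The irreducible variance).** *Under Assumptions 1–3, for every $n$ and every network,*
$$c\Lambda\le\mathcal I_n\le C\Lambda,\tag{4}$$
$$L^2\Lambda(t_-)-Cd^{-1/2}\le\mathcal I_n\le L^2\Lambda(t_+)+Cd^{-1/2}.\tag{5}$$
*Consequently, along any sequence of networks:*

*(a) $\mathcal I_n\to0$ if and only if $\Lambda\to0$;*

*(b) if $d\to\infty$, then $\mathcal I(\hat\tau_{HT})-\mathcal I_n\to0$ if and only if $b_n-\Lambda\to0$.*

Three points deserve comment. First, (4) has no additive remainder and no condition on the size of the degrees. Its upper bound is attained by the minimizer of $J_1$, which does not require $K$, $L$ or $B$. Second, the leading constant $L^2$ is the same on both sides of (5), and this is what yields part (b). Third, the lower bounds are proved on populations with $\hat\tau^\circ=\tau_n$. They therefore bound the mean squared error itself.

**Theorem 3 (Minimax risk).** *Under Assumptions 1–3,*
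$$K^2+c\Lambda-Cn^{-1/2}\le\mathcal R_n\le K^2+C\sqrt\Lambda.$$
*If $d/\sqrt n\to\infty$, then*
$$K^2+L^2\Lambda(t_-)-o(1)\le\mathcal R_n\le K^2+L^2\Lambda(t_+)+o(1).$$

The proof also shows that the minimax risk without interference tends to $K^2$. Hence interference leaves the minimax constant unchanged exactly when $\Lambda\to0$. The condition $d/\sqrt n\to\infty$ corresponds to the sparsity condition of Fan, Leng and Wu (2025). Under it, $\mathcal R_n=K^2+L^2b_n+o(1)$ exactly when $b_n-\Lambda\to0$.

**Remark 1.** The upper bounds cover i.i.d. populations. The lower bounds use populations whose responses may be correlated along the network. They make no claim about the smaller model in which the $f_i$ are known to be i.i.d.

## 3 The Role of Network Structure

Let $N_{ij}$ be the number of common neighbors of $i$ and $j$, with $N_{ii}=N_i$. Define the four-cycle clustering coefficient
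$$\chi=\frac1n\sum_{i,j}\frac{N_{ij}^2}{(N_iN_j)^{3/2}}.$$
In a regular graph, $\chi$ is the probability that a three-step random walk ends next to its starting point. Equivalently, $d\chi$ is the mean number of common neighbors of the endpoints of a two-step walk.

**Theorem 4 (Clustering bounds).** *Under Assumption 2, $\Lambda\ge\chi/(1+\kappa)$. If the degrees are comparable, then $\Lambda\le C\sqrt d\,\chi$.*

The weights used for the upper bound are explicit. They need one singular value decomposition of $P$, and they give an exactly unbiased estimator.

The lower bound also covers ordinary clustering. For comparable degrees and $d\ge2$, the Cauchy–Schwarz inequality bounds the average local clustering coefficient:
$$\frac1n\sum_{i,j}\frac{E_{ij}N_{ij}}{N_i(N_i-1)}\le2\kappa^2\sqrt\chi.$$
So if two neighbors of a unit are adjacent with probability bounded away from zero, then $\mathcal I_n$ is bounded away from zero.

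**Theorem 5 (Four families of networks).**

*(a) Random graphs. Let the edges be independent, with probabilities at most $\rho$ and expected degrees in $[\bar d,\kappa_0\bar d]$, where $\bar d/\log n\to\infty$. With probability tending to one, $\Lambda\le C(\rho+1/\bar d)$. If $\rho$ is bounded away from one, then also $\Lambda\le b_n-c$.*

*In particular, consider the graphon model with edge probabilities $\rho_nh(\zeta_i,\zeta_j)\le1$, where the $\zeta_i$ are i.i.d. uniform on $[0,1]$. Suppose that $h$ is bounded, $\inf_x\int h(x,y)\,dy>0$ and $n\rho_n/\log n\to\infty$. Then, with probability tending to one,*
$$\Lambda\asymp\chi\asymp\rho_n+(n\rho_n)^{-1}.$$

*(b) Groups. For a disjoint union of cliques, $b_n=1$ and $\Lambda\ge d/(d+4)$.*

*(c) Spatial networks. Place $n$ independent uniform points on the unit torus of fixed dimension $D$, and join two points if their distance is at most $\varrho\le1/4$. If $n\varrho^D/\log n\to\infty$, then $b_n-\Lambda\to0$ in probability.*

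*(d) Projective planes. Take the point–line incidence graph of a projective plane of order $q$. Replace each vertex by $k$ copies, and join all copies of adjacent vertices. Then $b_n=1$, $\sqrt d\,\chi\asymp\sqrt{k/q}$, and*
$$\frac{k}{k+3q}\le\Lambda\le C\sqrt{k/q}.$$

Table 1 combines these statements with Theorem 2.

**Table 1.** The irreducible variance under the conditions of Theorem 5, with $d\to\infty$.

| Network | $\mathcal I_n$ | Removable part of $L^2b_n$ |
|---|---|---|
| Graphon, $\rho_n\to0$ | $\asymp\rho_n+(n\rho_n)^{-1}$ | All |
| Dense graphon, probabilities bounded away from one | Between $c$ and $L^2b_n-c$ | Some |
| Groups or spatial network | $L^2b_n+o(1)$ | None |
| Projective plane, $k/q\to0$ | $o(1)$ | All |
| Projective plane, $k/q\to\infty$ | $L^2b_n+o(1)$ | None |

Parts (a) and (d) show that both bounds in Theorem 4 are sharp. In (d), the whole term becomes irreducible as soon as $\sqrt d\,\chi\to\infty$, however slowly. These graphs have no triangles, and both their edge density and $\chi$ vanish as $q\to\infty$. Sparsity and vanishing clustering are therefore not sufficient for removal.

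**Remark 2.** The graph limit does not determine the answer either. Fix $\varrho$ in (c), and keep each edge independently with probability $\rho_n\to0$, where $n\rho_n/\log n\to\infty$. The normalized graph limit is unchanged (Park and Wager, 2026, Lemma 3). Yet by (a) and (c), the term changes from entirely irreducible to entirely removable.

## 4 Fixed Populations and Regression Adjustment

Design-based inference treats $f$ as fixed. Let $\|f_i\|_{C^2}$ be the largest absolute value of $f_i$, $f_i'$ and $f_i''$. Define $\mathcal I_n^{(4)}$ as in Definition 1, with the supremum taken over fixed populations such that $n^{-1}\sum_i\|f_i\|_{C^2}^4\le1$. Define $\mathcal I_n^{(\infty)}$ in the same way under $\max_i\|f_i\|_{C^2}\le1$.

**Theorem 6 (Fixed populations).** *Under Assumption 2,*
$$c\Lambda\le\mathcal I_n^{(4)}\le C\sqrt\Lambda.$$
*If the degrees are comparable, then $c\chi\le\mathcal I_n^{(\infty)}\le C\Lambda$.*

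Thus the criterion for removal is unchanged under fourth moments, and clustering remains an obstruction for uniformly bounded populations.

Now let $\mathbf x_i$ be fixed-dimensional covariates that include an intercept. Let $\hat\beta_w$ be the least-squares coefficient in arm $w$, and let $\hat\varepsilon_i=Y_i-\mathbf x_i^\top\hat\beta_{W_i}$. Define
$$\hat\tau_{reg,U}=\bar{\mathbf x}^\top(\hat\beta_1-\hat\beta_0)-\frac1{n\sigma}\sum_iu_i\xi_i\hat\varepsilon_i,\qquad \hat V=\frac1{n\sigma^2}\sum_i\xi_i^2\hat\varepsilon_i^2.$$
The first term of $\hat\tau_{reg,U}$ is the estimator of Lin (2013). For the limit theory, let $\beta_w$ and $\varepsilon_i(w)$ be the coefficient and residuals from regressing $\bar f_i(w)$ on $\mathbf x_i$ over all $n$ units. The variance without interference is
$$V_n^\circ=\frac1{n\sigma^2}\sum_i\{(1-\pi)\varepsilon_i(1)+\pi\varepsilon_i(0)\}^2.$$

**Theorem 7 (Asymptotic normality).** *Let Assumption 2 hold, and let the fixed quantities $\|f_i\|_{C^2}$ and $|\mathbf x_i|$ be uniformly bounded. Suppose that $n^{-1}\sum_i\mathbf x_i\mathbf x_i^\top\succeq cI$, $V_n^\circ\ge c$ and $J_1(U)\to0$. Then*
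$$\frac{\sqrt n(\hat\tau_{reg,U}-\tau_n)}{\sqrt{V_n^\circ}}\overset d\to N(0,1),\qquad \hat V=V_n^\circ+\frac1n\sum_i\{\varepsilon_i(1)-\varepsilon_i(0)\}^2+o_p(1).$$

The interval $\hat\tau_{reg,U}\pm z_{1-\alpha/2}(\hat V/n)^{1/2}$ therefore has asymptotic coverage at least $1-\alpha$. It uses the variance estimator that ignores interference, and it needs no estimate of a derivative of $f_i$.

## 5 Conclusion

Whether the network variance is irreducible is a property of the network, and it can be assessed before any outcome is observed. The coefficient $\Lambda$ identifies the networks on which the whole term can be removed and those on which none of it can. Quadratic corrections to the weights are optimal up to constant factors on every network considered here.

Two gaps remain. Between the two extremes, (5) does not give the exact constant, because $t_-<t_+$. For uniformly bounded fixed populations, our lower bound is in terms of $\chi$, and we do not know whether it holds with $\Lambda$. We have also not studied the estimators numerically.

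---

# SUPPLEMENTARY MATERIAL

## Proofs

The products $\xi_S=\prod_{j\in S}\xi_j$ form an orthonormal basis for functions of $W$, and
$$\xi_j^2=1+\gamma\xi_j,\qquad\gamma=(1-2\pi)/\sigma.$$
For a scalar or vector function $F$ of $(f,W)$, write $\hat F(S)=\mathbb E_W(F\xi_S)$ and $\|F\|^2=\mathbb E|F|^2$. Let $\mathbb E_j$ average over $W_j$, and put
$$D_jF=\sigma(F|_{W_j=1}-F|_{W_j=0}),\qquad\mathcal E(F)=\sum_j\|D_jF\|^2=\sum_S|S|\,\mathbb E|\hat F(S)|^2.$$
Write $|F|_4=(\mathbb E_WF^4)^{1/4}$. We use hypercontractivity in the following form (O'Donnell, 2014, Chapter 10): a polynomial $F$ of degree at most two in $\xi$ satisfies $|F|_4^2\le C\,\mathbb E_WF^2$, where $C$ depends only on $\pi$.

### Proof of Theorem 1

**Step 1 (decomposition).** Let $\phi_i=g_i(X_i)-a_i-\delta_is_i$ and $\psi_i=\tilde f_i(X_i)/\sigma-r_i$. Both have mean zero under $\mathbb E_W$, and
$$Z_i=Z_i^\circ+\delta_is_i+\phi_i+\xi_i\psi_i.$$
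Expanding the product and using $\xi_j^2=1+\gamma\xi_j$ gives $u_is_i=(U_ip_i)^\top\xi+\Phi(U_i\otimes p_i)$, where
$$\Phi(T)=\sum_{j<k}\sum_{l\notin\{j,k\}}T_{jkl}\xi_j\xi_k\xi_l+\gamma\sum_{j<k}(T_{jkj}+T_{jkk})\xi_j\xi_k.$$
This linear map satisfies $\|\Phi(T)\|^2\le(3+2\gamma^2)|T|^2$. We obtain
$$n(\hat\tau_U-\hat\tau^\circ)=T_0+T_1+T_2+T_3+R,\tag{6}$$
where
$$T_0=-\sum_i\mathbb E_W(u_i\phi_i),\quad T_1=\sum_i\delta_ie_i^\top\xi,\quad T_2=-\sum_ia_iu_i,\quad T_3=-\sum_ir_i\xi_iu_i,$$
$$R=-\sum_i\delta_i\Phi(U_i\otimes p_i)+\sum_i\xi_i(1-u_i)\psi_i+\sum_i\{(1-u_i)\phi_i+\mathbb E_W(u_i\phi_i)\}.\tag{7}$$
Neither $u_i$ nor $\psi_i$ involves $\xi_i$. Hence $\mathbb E_WR=0$, and $T_k$ is a combination of the $\xi_S$ with $|S|=k$. In particular, the $T_k$ are orthogonal.

**Step 2 (main terms).** The matrices $\mathbb E(\delta\delta^\top)/L^2$, $\mathbb E(aa^\top)/B^2$ and $\mathbb E(rr^\top)/K^2$ lie in $\mathcal A$. Also $\mathbb E(u_iu_j)=\langle U_i,U_j\rangle/2$, and each $\xi_S$ occurs in at most three of the $\xi_iu_i$. With Lemma 1(d), this gives
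$$\|T_1\|^2\le nL^2\|e\|_\diamond^2,\qquad\|T_2\|^2\le\tfrac n2B^2\|U\|_\diamond^2,\qquad\|T_3\|^2\le\tfrac{3n}2K^2\|U\|_\diamond^2.$$
By symmetry, $\hat\phi_i(\{j,k\})=\mathbb E_WD_jD_k\phi_i$ takes the same value for all pairs of distinct neighbors of $i$, and it is zero for other pairs. That value is at most $\sigma^2\sup|g_i''|/N_i^2$ in absolute value. Therefore
$$|\mathbb E_W(u_i\phi_i)|\le\tfrac12\sigma^2|m_i|\sup|g_i''|.$$
This proves unbiasedness when $m=0$. By Lemma 1(a), it also gives $\|T_0\|^2\le nL^2t_-\|m\|_\diamond^2$. Hence $\sum_k\|T_k\|^2\le nL^2J_{t_+}(U)$.

**Step 3 (conclusion).** Lemma 3 bounds $R$ and gives the first inequality. Since $N_i^{-1/2}=|p_i|\le|e_i|+|U_i|$, we have $\nu\le2J_1(U)$, which gives the second. ∎

### Proof of Theorem 2

The upper bounds in (4) and (5) follow from Theorem 1, since $\nu\le1/d$ and $\Lambda(t)\le\kappa$.

**Step 1 (Gaussian populations).** Choose $A_1,\dots,A_4\in\mathcal A$. Let $a,\delta,\vartheta,r$ be independent centered Gaussian vectors with covariances $B^2A_1$, $L^2A_2$, $L^2t_-A_3$ and $K^2A_4$. Define $f_i$ through
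$$g_i(x)=a_i+\delta_i\frac{x-\pi}\sigma+\vartheta_i\Big\{\frac{(x-\pi)^2}{\sigma^2}-\frac1{N_i}\Big\},\qquad\tilde f_i(x)=\sigma r_i.$$
This law belongs to $\mathcal P$, because $\mathbb E|g_i''|^2\le4L^2t_-/\sigma^4=B^2$. The data are equivalent to $W$ and
$$Z_i=a_i+\delta_is_i+\vartheta_i(s_i^2-N_i^{-1})+r_i\xi_i.$$
Given $W$, the vector $(Z,\tau_n)$ is centered Gaussian. The Bayes estimator thus has the form $n^{-1}\sum_i(1-v_i)Z_i$ for some functions $v_i$ of $W$. For any such family $v$, the risk multiplied by $n$ is
$$B^2\|v\|_{A_1}^2+L^2\|(1-v)s\|_{A_2}^2+L^2t_-\|(1-v)(s^2-N^{-1})\|_{A_3}^2+K^2\|(1-v)\xi\|_{A_4}^2,\tag{8}$$
where products are taken unit by unit.

**Step 2 (least favorable covariances).** Expression (8) is convex and continuous in $v$, which ranges over a finite-dimensional space. It is linear in $(A_1,\dots,A_4)$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), the supremum over the matrices and the infimum over $v$ can be interchanged. Define
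$$\mathcal L(v)=B^2\|v\|_\diamond^2+L^2\|(1-v)s\|_\diamond^2+L^2t_-\|(1-v)(s^2-N^{-1})\|_\diamond^2.$$
Bayes risks are lower bounds for minimax risks, and $\hat\tau^\circ=\tau_n$ when $A_4=0$. Hence
$$\mathcal I_n\ge\inf_v\mathcal L(v),\qquad\mathcal R_n\ge\inf_v\{\mathcal L(v)+K^2\|(1-v)\xi\|_\diamond^2\}.\tag{9}$$

**Step 3 (reduction to quadratic weights).** Given $v$, take $U$ from Lemma 4. Since $16L^2t_-\le B^2$, squaring the three bounds in that lemma gives
$$L^2\Lambda(t_-)\le L^2J_{t_-}(U)\le(1+Cd^{-1/2})\mathcal L(v).\tag{10}$$
This proves the lower bound in (5). It also proves the one in (4), since $\Lambda(t)\ge\min(t,1)\Lambda$. Part (a) follows.

**Step 4 (part (b)).** Theorem 1 with $U=0$ gives $\mathcal I(\hat\tau_{HT})\le L^2b_n+Cd^{-1/2}$. The population with $g_i(x)=L(x-\pi)/\sigma$ and $\tilde f_i=0$ gives $\mathcal I(\hat\tau_{HT})\ge L^2b_n$. For $\lambda\in(0,1]$, convexity yields
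$$J_t(\lambda U)\le(1-\lambda)b_n+\lambda J_{\lambda t}(U).\tag{11}$$
It follows that
$$\lambda\{b_n-\Lambda(\lambda t)\}\le b_n-\Lambda(t)\le b_n-\Lambda(\lambda t).$$
So $b_n-\Lambda(t)\to0$ holds for one fixed $t$ if and only if it holds for every fixed $t$. Part (b) now follows from (5). ∎

### Proof of Theorem 3

**Step 1 (lower bounds).** In the second infimum in (9), it suffices to consider $v$ for which the objective is at most $K^2+L^2\kappa$. Lemma 1(a),(b) then gives
$$\sum_i|\mathbb Ev_i|\le\sqrt n\,\|v\|_\diamond\le C\sqrt n,\qquad\sum_i|\mathbb E(v_i\xi_i)|\le\sqrt n\,\|(1-v)\xi\|_\diamond\le C\sqrt n.$$
By the Cauchy–Schwarz inequality,
$$\|(1-v)\xi\|_\diamond^2\ge\frac1n\sum_i\big[\mathbb E\{(1-v_i)\xi_i^2\}\big]^2=\frac1n\sum_i\{1-\mathbb Ev_i-\gamma\mathbb E(v_i\xi_i)\}^2\ge1-Cn^{-1/2}.$$
Together with (10), this proves both lower bounds. Repeating the argument with $A_2=A_3=0$ shows that the minimax risk without interference is $K^2+o(1)$.

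**Step 2 (upper bounds).** The triangle inequality gives $\mathcal R_n\le(K+\sqrt{\mathcal I_n})^2$, which proves the first upper bound. For the second, we remove the covariance between $r^\top\xi$ and $T_1$. We do so by an eigenvector adjustment in the spirit of Lu, Li and Liu (2024).

Let $U$ minimize $J_{t_+}$, and let $\epsilon=(n/d^2)^{1/9}\to0$. Consider the matrix with rows $e_i$. Let $\Pi$ project onto its right singular vectors with singular value above $\epsilon$, and let $k=\operatorname{rank}\Pi$. Since
$$\sum_i|e_i|^2\le\frac2d\sum_i(1+|U_i|^2)\le\frac{Cn}d,$$
we have $k\le Cn/(d\epsilon^2)$. By Markov's inequality, the event $\Omega=\{|\Pi\xi|^2\le k\epsilon^{-4}\}$ has probability at least $1-\epsilon^4$. Define
$$\tilde\tau=\hat\tau_U-\frac{1_\Omega}n\sum_i\xi_iZ_i(\Pi\xi)_i.$$
Put $\eta_i=\xi_iZ_i-r_i=\xi_i(Z_i-Z_i^\circ)+(a_i+\gamma r_i)\xi_i$. By (6),
$$n(\tilde\tau-\tau_n)=\{r^\top(I-\Pi)\xi+T_1\}+T_0+T_2+T_3+R+1_{\Omega^c}r^\top\Pi\xi-1_\Omega\eta^\top\Pi\xi.$$

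The term in braces is orthogonal to $T_0$, $T_2$ and $T_3$. By the definition of $\Pi$, its second moment is at most $nK^2+\|T_1\|^2+2\epsilon nKL$.

The last three terms have second moments $o(n)$. For $R$ this is Lemma 3. Hypercontractivity and the Cauchy–Schwarz inequality give $\|1_{\Omega^c}r^\top\Pi\xi\|^2\le C\epsilon^2n$. Finally, $\|Z_i-Z_i^\circ\|^2\le C/d$ implies $\|\Pi\eta\|^2\le C(n/d+k)$, so
$$\|1_\Omega\eta^\top\Pi\xi\|^2\le Ck\epsilon^{-4}(n/d+k)\le Cn^2d^{-2}\epsilon^{-8}=C\epsilon n.$$
Thus $n\mathbb E(\tilde\tau-\tau_n)^2\le K^2+L^2\Lambda(t_+)+o(1)$, uniformly over $\mathcal P$. ∎

### Proof of Theorem 4

**Step 1 (lower bound).** Let $A_{ij}=N_{ij}/\sqrt{N_iN_j}$. This is the Gram matrix of the unit vectors $\sqrt{N_i}\,p_i$, so $A\in\mathcal A$. It satisfies $\|p\|_A^2=\chi$. For any $U$,
$$\|(U_ip_i)\|_A^2\le\frac1n\sum_{i,j}A_{ij}\frac{|U_i||U_j|}{\sqrt{N_iN_j}}=\frac1n\sum_{i,j}(p_i^\top p_j)|U_i||U_j|\le\kappa\|U\|_I^2.$$
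Hence $\sqrt\chi\le\|e\|_\diamond+\sqrt\kappa\,\|U\|_\diamond\le\{(1+\kappa)J_1(U)\}^{1/2}$.

**Step 2 (upper bound).** We apply Lemma 5. Take a singular value decomposition $P=\sum_l\lambda_lx_ly_l^\top$, and set $o_i=\sum_lx_{li}y_l$. Then $\|\Gamma_o\|_{op}\le1$, and
$$\alpha_i:=o_i^\top p_i=\sum_l\lambda_lx_{li}^2,\qquad\frac1{N_i}=\sum_l\lambda_l^2x_{li}^2,\qquad\mu_i:=\sum_j(p_i^\top p_j)^2=\sum_l\lambda_l^4x_{li}^2.$$
Hölder's inequality gives $N_i^{-3}\le\alpha_i^2\mu_i$.

Let $\epsilon_i$ be the smallest number of the form $2^k$, $k\in\mathbb Z$, with $\epsilon_i^2\ge N_i^{3/2}\mu_i$. Put $\ell_i=\sum_{l:\lambda_l>\epsilon_i}\lambda_lx_{li}y_l$. Then $\ell_i^\top p_i=|\ell_i|^2\le\mu_i/\epsilon_i^2$, so
$$\eta_i:=|\ell_i|^2/\alpha_i^2\le N_i^3\mu_i^2/\epsilon_i^2\le\epsilon_i^2.$$
Moreover $\eta_i\le\kappa$, because $\ell_i=0$ when $\epsilon_i^2\ge\kappa$.

Let $\Pi_k$ project onto the $y_l$ with $2^{k-1}<\lambda_l\le2^k$. Then $p_i-\ell_i=\sum_k1\{\epsilon_i\ge2^k\}\Pi_kp_i$. The ranges of the $\Pi_k$ are orthogonal, and the Gram matrix of $(\Pi_kp_i)_i$ has operator norm at most $4^k$. By Lemma 1(c),
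$$\|p-\ell\|_\diamond^2\le\sum_k\frac{4^k}n\#\{i:\epsilon_i\ge2^k\}=\frac4{3n}\sum_i\epsilon_i^2.$$
Lemma 5 now gives
$$\Lambda\le\frac Cn\sum_iN_i^{3/2}\mu_i=\frac Cn\sum_{i,j}\frac{N_{ij}^2}{(N_iN_j)^{3/2}}\cdot\frac{N_i}{\sqrt{N_j}}\le C\kappa\sqrt d\,\chi.\qquad∎$$

### Proof of Theorem 5

**Part (a).** Let $\Theta$ be the matrix of edge probabilities, with rows $\theta_i$. We use Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). They imply that a symmetric matrix with independent centered entries in $[-1,1]$, whose variances sum to at most $v$ in each row, has operator norm above $C\sqrt v+t$ with probability at most $ne^{-t^2/C}$. Together with Chernoff's bound, this shows that with probability tending to one
$$\bar d/2\le N_i\le2\kappa_0\bar d\ \text{ for all }i,\qquad\|E-\Theta\|_{op}\le\Delta:=C\sqrt{\bar d}.$$

Suppose that $\rho$ is bounded away from one. In Lemma 5, take $\ell_i=\theta_i/N_i$, and let $o_i$ be the $i$th row of $(E-\Theta)/\Delta$. Then
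$$\alpha_i\ge(1-\rho)/\Delta,\qquad|\ell_i|^2+\ell_i^\top p_i\le C\rho/\bar d,\qquad\|p-\ell\|_\diamond\le\Delta/d.$$
We may therefore take $\eta_i=C\rho$. We obtain $U$ with $m=0$, $\|U\|_\diamond^2\le C\rho$ and $\|e\|_\diamond^2\le C/\bar d$. This proves the first bound for $\rho\le1/2$. For $\rho>1/2$ it follows from $\Lambda\le b_n\le C$. By (11),
$$\Lambda\le(1-\lambda)b_n+C\lambda/\bar d+C\lambda^2.$$
Since $b_n\ge1$, a small fixed $\lambda$ gives $\Lambda\le b_n-c$.

In the graphon model, Hoeffding's inequality shows that the expected degrees given $(\zeta_i)$ are all of order $n\rho_n$, with probability tending to one. So the upper bound applies. For the lower bound, write $\chi=n^{-1}\sum_{i,j}\sqrt{N_iN_j}\,(p_i^\top p_j)^2$. The diagonal terms give $\chi\ge\nu$. Since $\|P\|_{op}\ge1$, we also have $\chi\ge(d/n)|PP^\top|^2\ge d/n$. Now apply Theorem 4.

**Part (b).** Apply Lemma 6 with the cliques as cells and with $V_H$ spanned by the indicator of $H$. In a clique of size $N+1$, each $p_i$ has squared distance $1/\{N(N+1)\}$ from $V_H$. Hence $\omega\le2/\sqrt d$ and $b_{\mathcal H}=b_n=1$.

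**Part (c).** Fix an integer $J\ge2$. Divide the torus into cubical cells of side $l=1/\lceil1/(J\varrho)\rceil$. Then $\varrho\le l\le J\varrho$, and $l\ge J\varrho/2$ unless there is only one cell. Subdivide each cell into small cubes of side $l/J^{D+2}\le\varrho/J^{D+1}$. Let $V_H$ be spanned by the indicator vectors of the small cubes in $H$ and in the cells touching $H$. Its dimension is bounded in terms of $J$ and $D$.

A neighbor of $i$ whose small cube is not contained in the ball of radius $\varrho$ around $i$ lies in a shell of volume at most $C\varrho^D/J^{D+1}$. By Chernoff's bound, the following hold with probability tending to one, with constants that do not depend on $J$:

- all degrees are of order $n\varrho^D$;
- each cell contains at most $CJ^Dd$ units;
- each shell contains at most $Cd/J^{D+1}$ units;
- at most a fraction $C/J$ of the units lie within distance $2\varrho$ of another cell.

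Thus $\operatorname{dist}(p_i,V_H)^2\le C/(dJ^{D+1})$ for $i\in H$, and $\omega^2\le C/J+o(1)$.

The difference $b_n-b_{\mathcal H}$ is $n^{-1}$ times the sum of $p_i^\top p_j$ over pairs in different cells. Such a term vanishes unless $i$ is within $2\varrho$ of another cell, and $\sum_jp_i^\top p_j\le C$. So $b_n-b_{\mathcal H}\le C/J$. Lemma 6 gives $b_n-\Lambda\le C/J+o(1)$, and $J$ is arbitrary.

**Part (d).** The graph is regular with $d=k(q+1)$. Copies of the same vertex have $d$ common neighbors. Copies of two distinct points, or of two distinct lines, have $k$. All other pairs have none. Hence
$$\chi=\frac{kd^2+k(q^2+q)k^2}{d^3}=\frac{2q+1}{(q+1)^2},$$
and Theorem 4 gives the upper bound. For the lower bound, apply Lemma 6 with a single cell and with $V_H$ equal to the span of all the $p_i$. Then $\omega^2\le2(q^2+q+1)/d\le3q/k$. ∎

### Proof of Theorem 6

Every law with $\mathbb E\|f_i\|_{C^2}^2\le1$ for all $i$ satisfies Assumption 3 with $K=1/\sigma$, $L=1$ and $B=2$. In particular, $\mathcal I_n^{(\infty)}\le C\Lambda$.

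**Step 1 (lower bound under fourth moments).** The proof of Theorem 2 supplies a Gaussian population with $r=0$ whose Bayes risk, multiplied by $n$, is at least $c\Lambda$. Rescale it by a constant so that $\mathbb E\|f_i\|_{C^2}^4\le1/4$ for all $i$. It then satisfies the fourth-moment constraint with probability at least $3/4$, independently of $W$.

The posterior of $\sqrt n\,\tau_n$ is normal. Its variance $V(W)$ depends only on $W$, and $\mathbb EV(W)\ge c\Lambda$. Given $W$, any estimator satisfies $n(\hat\tau-\tau_n)^2\ge V(W)/4$ with probability at least $1/2$. This event and the constraint hold together with conditional probability at least $1/4$. Hence $\mathcal I_n^{(4)}\ge\mathbb EV(W)/16$.

**Step 2 (upper bound under fourth moments).** We use the separation argument familiar from Pietsch's factorization theorem. Let $U$ minimize $J_1$. For fixed $f$, put $Q(f)=n^2\mathbb E_W(\hat\tau_U-\hat\tau^\circ)^2$, which is homogeneous of degree two. We may assume that $Q$ is not identically zero.

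By Theorem 1, $\mathbb EQ(f)\le M:=Cn\Lambda$ whenever all $\mathbb E\|f_i\|_{C^2}^2\le1$. Consider the vectors $(\mathbb E\|f_i\|_{C^2}^2)_i$ arising from finitely supported laws with $\mathbb EQ(f)=2M$. They form a convex set disjoint from $(-\infty,1]^n$. A separating hyperplane gives a probability vector $\lambda$ such that $\sum_i\lambda_i\mathbb E\|f_i\|_{C^2}^2\ge1$ on this set. By homogeneity, every fixed $f$ satisfies
$$Q(f)\le\sum_iw_i\|f_i\|_{C^2}^2,\qquad w_i=2M\lambda_i.\tag{12}$$

Replace $U_i$ by zero on $S=\{i:w_i>1\}$. The contribution of the units outside $S$ is bounded by (12), applied with $f_i=0$ on $S$. The units in $S$ contribute $\sum_{i\in S}\{g_i(X_i)-a_i+\xi_i\psi_i\}$. We have $|D_jg_i(X_i)|+|D_j\psi_i|\le C\|f_i\|_{C^2}P_{ij}$. Lemma 2 and $\|\Gamma_p\|_{op}\le\kappa$ therefore bound the second moment of this sum by $C\sum_{i\in S}\|f_i\|_{C^2}^2$. The modified estimator $\hat\tau$ satisfies
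$$n\mathbb E_W(\hat\tau-\hat\tau^\circ)^2\le\frac Cn\sum_i\min(w_i,1)\|f_i\|_{C^2}^2\le C\Big(\frac1n\sum_iw_i\Big)^{1/2}\le C\sqrt\Lambda.$$

**Step 3 (lower bound for bounded populations).** We form cells by the min-hash construction of Broder (1997). Order the units at random, and put two units in the same cell if they have the same first neighbor. Each cell has at most $\kappa d$ units. Units $i$ and $j$ share a cell with probability
$$\frac{N_{ij}}{N_i+N_j-N_{ij}}\ge\frac{N_{ij}}{2\kappa\sqrt{N_iN_j}}.$$
So some such partition $\mathcal H$ has $b_{\mathcal H}\ge\chi/(2\kappa)$, in the notation of Lemma 6.

Take $\tilde f_i=0$ and $g_i(x)=a_i+\delta_H(x-\pi)/\sigma$ for $i\in H$. Let all $a_i$ and $\delta_H$ be independent, with density proportional to $(\epsilon^2-x^2)^2$ on $[-\epsilon,\epsilon]$. Choose the constant $\epsilon$ so that $\|f_i\|_{C^2}\le1$. This density has finite Fisher information $I_0$.

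Put $S_H=\sum_{i\in H}s_i$ and $Q_H=\sum_{i\in H}s_i^2$. Then $n\tau_n=\sum_iZ_i-\sum_H\delta_HS_H$, and the $\delta_H$ are independent given $(Z,W)$. The van Trees inequality (Gill and Levit, 1995) bounds a Bayes squared error below by the reciprocal of the sum of the prior and expected sample Fisher informations. Here it gives
$$\mathbb E\{\operatorname{Var}(\delta_H\mid Z,W)\mid W\}\ge\frac1{I_0(1+Q_H)}.$$
Since $\mathbb EQ_H\le\kappa$, hypercontractivity gives $\mathbb E(S_H^2Q_H)\le C\,\mathbb ES_H^2$. By the Cauchy–Schwarz inequality,
$$\mathcal I_n^{(\infty)}\ge\frac1{nI_0}\sum_H\mathbb E\frac{S_H^2}{1+Q_H}\ge\frac1{nI_0}\sum_H\frac{(\mathbb ES_H^2)^2}{\mathbb E\{S_H^2(1+Q_H)\}}\ge c\,b_{\mathcal H}.\qquad∎$$

### Proof of Theorem 7

We have $n^{-1}\sum_i\mathbb E\{Y_i-\bar f_i(W_i)\}^2\le C\nu\le CJ_1(U)\to0$. Chebyshev's inequality for independent bounded summands then gives $\hat\beta_w-\beta_w=o_p(1)$ and
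$$\hat V=\frac1n\sum_i\Big\{\frac{\varepsilon_i(1)^2}\pi+\frac{\varepsilon_i(0)^2}{1-\pi}\Big\}+o_p(1).$$
Expanding the squares shows that this is the stated formula.

For $\theta=(\theta_1,\theta_0)$, let $\Psi(\theta)$ be the estimation error of $\hat\tau_U$ in the population $f_i(w,x)-\mathbf x_i^\top\theta_w$. The residuals sum to zero in each arm, so $\hat\tau_{reg,U}-\tau_n=\Psi(\hat\beta)$. The function $\Psi$ is affine. Each of its slopes is the error of $\hat\tau_U$ in a fixed bounded population, and is $O_p(n^{-1/2})$ by Theorem 1. Hence $\Psi(\hat\beta)=\Psi(\beta)+o_p(n^{-1/2})$. Applying Theorem 1 again,
$$\sqrt n\,\Psi(\beta)=\frac1{\sigma\sqrt n}\sum_i\{(1-\pi)\varepsilon_i(1)+\pi\varepsilon_i(0)\}\xi_i+o_p(1).$$
Lindeberg's theorem completes the proof. ∎

## Lemmas

**Lemma 1.** *Let $x$ and $y$ be families in Hilbert spaces.*

*(a) $\|x\|_I\le\|x\|_\diamond\le n^{-1/2}\sum_i|x_i|$. The second inequality is an equality for scalars.*

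*(b) For a linear map $\Phi$, $\|(\Phi x_i)\|_\diamond\le\|\Phi\|_{op}\|x\|_\diamond$.*

*(c) $\|(x_i\otimes y_i)\|_\diamond\le\min\{\|x\|_\diamond\max_i|y_i|,\ \|\Gamma_x\|_{op}^{1/2}\|y\|_I\}$. Either family may be scalar.*

*(d) If each coordinate in some orthonormal basis is nonzero in at most $k$ of the $x_i$, then $\|x\|_\diamond\le\sqrt k\,\|x\|_I$.*

*Proof.* Part (a) follows from $I\in\mathcal A$ and $|A_{ij}|\le1$. For scalars, take $A_{ij}=\operatorname{sign}(x_ix_j)$. Part (b) follows from $\Gamma_{\Phi x}\preceq\|\Phi\|_{op}^2\Gamma_x$. For (c), note that $n\|(x_i\otimes y_i)\|_A^2=\langle A\circ\Gamma_y,\Gamma_x\rangle$. The entrywise product $A\circ\Gamma_y$ is positive semidefinite, and its $i$th diagonal entry is at most $|y_i|^2$. This gives both bounds. For (d), apply (a) and the Cauchy–Schwarz inequality to each coordinate, and sum. ∎

**Lemma 2.** *(a) $\|F-\mathbb E_WF\|^2\le\mathcal E(F)$. (b) If $\mathbb E_kG_k=0$ for every $k$, then $\|\sum_kG_k\|^2\le\sum_k\mathcal E(G_k)$.*

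*Proof.* Both inequalities are standard, and (a) is the Efron–Stein inequality. It follows from Parseval's identity. In (b), $\hat G_k(S)=0$ unless $k\in S$. Hence $|\sum_k\hat G_k(S)|^2\le|S|\sum_k|\hat G_k(S)|^2$, and we sum over $S$. ∎

**Lemma 3.** *Under Assumptions 1–3, the remainder (7) satisfies $\|R\|^2\le Cn\{\nu+J_1(U)/d\}$.*

*Proof.* By Lemma 1(b),(c), the first sum in (7) has second moment at most $Cn\|U\|_\diamond^2/d$.

For the other two sums, let $B_i=\sup|g_i''|+\sup|\tilde f_i'|$, so that $\mathbb EB_i^2\le4B^2$. Taylor's theorem and the moments of the binomial distribution give
$$|\psi_i|_4\le CB_iN_i^{-1/2},\qquad|D_j\psi_i|\le B_iP_{ij},$$
$$|D_j\phi_i|_4\le CB_iP_{ij}N_i^{-1/2},\qquad|D_jD_k\phi_i|\le B_iP_{ij}P_{ik}.$$
In particular,
$$\sum_S|S|^2\,\mathbb E\hat\phi_i(S)^2=\sum_j\|D_j\phi_i\|^2+\sum_{j\ne k}\|D_jD_k\phi_i\|^2\le CN_i^{-2}.\tag{13}$$
Put $u_{ij}=u_i+(\gamma-2\xi_j)D_ju_i$. For any $F$, the identity $\xi_j^2=1+\gamma\xi_j$ gives the product rule
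$$D_j\{(1-u_i)F\}=(1-u_{ij})D_jF-F\,D_ju_i,\qquad D_ju_i=(U_i\xi)_j.\tag{14}$$
By hypercontractivity, $|u_i|_4+|u_{ij}|_4\le C|U_i|$ and $\sum_j|D_ju_i|_4^2\le C|U_i|^2$.

**Step 1 (the second sum).** Let $G_i=\xi_i(1-u_i)\psi_i$. Then $\mathbb E_iG_i=0$, and (14) gives
$$\mathcal E(G_i)=\|(1-u_i)\psi_i\|^2+\mathcal E\{(1-u_i)\psi_i\}\le C(1+|U_i|^2)/N_i.$$
By Lemma 2(b), $\|\sum_iG_i\|^2\le Cn(\nu+\|U\|_I^2/d)$.

**Step 2 (the third sum).** By Lemma 2(a) and (14), its second moment is at most
$$2\sum_j\Big\|\sum_i(1-u_{ij})D_j\phi_i\Big\|^2+2\Big\|\sum_i\phi_iU_i\xi\Big\|^2.$$
The first term is at most
$$C\sum_j\Big\{\sum_iP_{ij}N_i^{-1/2}(1+|U_i|)\Big\}^2\le C\kappa n(\nu+\|U\|_I^2/d).$$
It remains to bound the second term.

**Step 3 (centering $\xi_k\phi_i$).** Let $\Sigma_{i,l}$ be the sum of $\xi_S$ over all sets $S$ of $l$ neighbors of $i$. By symmetry, $\phi_i=\sum_{l=1}^{N_i}c_{il}\Sigma_{i,l}$, with coefficients that depend on $f_i$. Define $h_i=\sum_{l=1}^{N_i}c_{il}\Sigma_{i,l-1}$. For every neighbor $k$ of $i$,
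$$\mathbb E_k(\xi_k\phi_i)=D_k\phi_i=\mathbb E_kh_i.$$
For other $k$, $\mathbb E_k(\xi_k\phi_i)=0$. The ratio $\binom N{l-1}/\binom Nl=l/(N-l+1)$ is at most $\min(l^2/N,\,l)$ for $1\le l\le N$. So (13) gives
$$\|h_i\|^2\le CN_i^{-3},\qquad\mathcal E(h_i)\le CN_i^{-2}.$$
Let $F_k=\sum_i\phi_iU_i\iota_k$ and $H_k=\sum_iE_{ik}h_iU_i\iota_k$. Then $\mathbb E_k(\xi_kF_k-H_k)=0$, and
$$\sum_i\phi_iU_i\xi=\sum_k(\xi_kF_k-H_k)+\sum_iN_ih_i(p_i-e_i).\tag{15}$$

**Step 4 (bounding (15)).** Since $\|N_ih_i\|^2\le C/N_i$, Lemma 1(c) bounds the second moment of the last sum by $Cn(\nu+\|e\|_\diamond^2/d)$.

For the first sum we use Lemma 2(b). We have $\mathcal E(\xi_kF_k)\le C\{\|F_k\|^2+\mathcal E(F_k)\}$. Apply Lemma 1(c) to $U_i\otimes\phi_i$, in the Hilbert space with squared norm $\|\cdot\|^2+\mathcal E(\cdot)$. By (13),
$$\sum_k\mathcal E(\xi_kF_k)\le Cn\|U\|_\diamond^2/d^2.$$
Finally, $\sum_iP_{ik}^2\le\kappa/d$, so
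$$\sum_k\mathcal E(H_k)\le C\sum_k\Big(\sum_iP_{ik}|U_i\iota_k|\Big)^2\le Cn\|U\|_I^2/d.$$
Adding the bounds proves the lemma. ∎

**Lemma 4.** *For any functions $v_1,\dots,v_n$ of $W$, there is $U\in\mathcal U$ such that*
$$\|U\|_\diamond\le4\|v\|_\diamond,\qquad\|e\|_\diamond\le\|(1-v)s\|_\diamond+Cd^{-1/2}\|v\|_\diamond,$$
$$\|m\|_\diamond\le\|(1-v)(s^2-N^{-1})\|_\diamond+Cd^{-1}\|(1-v)s\|_\diamond.$$

*Proof.* Let $\bar U_i$ have zero diagonal and off-diagonal entries $\hat v_i(\{j,k\})$. Lemma 1(b) gives $\|\bar U\|_\diamond\le\sqrt2\|v\|_\diamond$. Obtain $U_i$ from $\bar U_i$ by setting row and column $i$ to zero. The entry $(j,k)$ of $\bar U_i-U_i$ vanishes unless $i\in\{j,k\}$. So Lemma 1(d) gives
$$\|U\|_\diamond\le(1+\sqrt2)\|\bar U\|_\diamond\le4\|v\|_\diamond.$$
Since $P_{ii}=0$, we have $\bar U_ip_i=U_ip_i+(\bar U_ip_i)_i\,\iota_i$ and $p_i^\top\bar U_ip_i=m_i$.

Next, $\mathbb E(v_is_i\xi_j)=(\bar U_ip_i)_j+P_{ij}\{\hat v_i(\emptyset)+\gamma\hat v_i(\{j\})\}$. Therefore
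$$e_i=\mathbb E\{(1-v_i)s_i\xi\}+(\bar U_ip_i)_i\,\iota_i+\hat v_i(\emptyset)p_i+\gamma\sum_j\hat v_i(\{j\})P_{ij}\iota_j.$$
By Bessel's inequality and Lemma 1(b), the first family has $\diamond$-norm at most $\|(1-v)s\|_\diamond$. By Lemma 1(d), the second has $\diamond$-norm at most $d^{-1/2}\|\bar U\|_I$. The last two are images of $v_i\otimes p_i$ under fixed linear maps of norm at most $1$ and $|\gamma|$. Lemma 1(b),(c) gives the bound on $e$.

Finally, $s_i^2-N_i^{-1}=\sum_{j\ne k}P_{ij}P_{ik}\xi_j\xi_k+\gamma s_i/N_i$. Hence
$$m_i=-\mathbb E\{(1-v_i)(s_i^2-N_i^{-1})\}+\gamma N_i^{-1}\mathbb E\{(1-v_i)s_i\},$$
and Lemma 1(b),(c) gives the bound on $m$. ∎

**Lemma 5.** *Let Assumption 2 hold. Let $\ell_i,o_i\in\mathbb R^n$ and $\eta_i\ge0$ satisfy*
$$\|\Gamma_o\|_{op}\le1,\qquad\alpha_i:=o_i^\top p_i>0,\qquad\max(|\ell_i|^2,|\ell_i^\top p_i|)\le\eta_i\alpha_i^2.$$
*Put $\bar\eta=n^{-1}\sum_i(\eta_i+\eta_i^2)$. Then there is $U\in\mathcal U$ with*
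$$m=0,\qquad\|U\|_\diamond^2\le C\bar\eta,\qquad\|e\|_\diamond\le\|p-\ell\|_\diamond+C(\bar\eta/d)^{1/2}.$$

*Proof.* **Step 1 (unconstrained matrices).** Define
$$V_i=\frac{\ell_io_i^\top+o_i\ell_i^\top}{\alpha_i}-\frac{2\ell_i^\top p_i}{\alpha_i^2}\,o_io_i^\top.$$
Then $V_ip_i=\ell_i-\alpha_i^{-1}(\ell_i^\top p_i)o_i$ and $p_i^\top V_ip_i=0$. Since $|o_i|\le1$ and $\alpha_i\le d^{-1/2}$, Lemma 1(c) gives
$$\|V\|_\diamond\le4\sqrt{\bar\eta},\qquad\|(p_i-V_ip_i)\|_\diamond\le\|p-\ell\|_\diamond+(\bar\eta/d)^{1/2}.$$

**Step 2 (imposing the zeros).** Set the diagonal of $V_i$ to zero, and then row and column $i$. Call the result $\tilde V_i$. The first operation is a fixed contraction, and the second was treated in Lemma 4. Thus $\|\tilde V\|_\diamond\le(1+\sqrt2)\|V\|_\diamond$.

The first operation changes $V_ip_i$ by $\sum_j(V_i)_{jj}P_{ij}\iota_j$, which is a fixed contraction of $V_i\otimes p_i$. The second changes it by a multiple of $\iota_i$ of length at most $|V_i|d^{-1/2}$. So
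$$\|((V_i-\tilde V_i)p_i)\|_\diamond\le2d^{-1/2}\|V\|_\diamond.$$
Moreover, $|p_i^\top\tilde V_ip_i|=|\sum_j(V_i)_{jj}P_{ij}^2|\le|V_i|N_i^{-3/2}$.

**Step 3 (restoring $m=0$).** Let $O_i$ be $p_ip_i^\top$ with its diagonal set to zero, so that $O_ip_i=(N_i-1)N_i^{-2}p_i$. Put $U_i=\tilde V_i-\theta_iO_i$, with $\theta_i$ chosen as follows. If $N_i=1$, then $p_i^\top\tilde V_ip_i=0$, and we take $\theta_i=0$. Otherwise $p_i^\top O_ip_i\ge1/(2N_i^2)$, so some $\theta_i$ with $|\theta_i|\le2\sqrt{N_i}\,|V_i|$ makes $m_i=0$. By Lemma 1(b),(c) and $\|\Gamma_p\|_{op}\le\kappa$,
$$\|(\theta_iO_i)\|_\diamond\le\sqrt\kappa\,\|(\theta_ip_i)\|_I\le2\sqrt\kappa\,\|V\|_I,\qquad\|(\theta_iO_ip_i)\|_\diamond\le2\sqrt{\kappa/d}\,\|V\|_I.$$
Combining the three steps proves the lemma. ∎

**Lemma 6.** *Let $\mathcal H$ be a partition of the units into cells. For each cell $H$, let $V_H\subset\mathbb R^n$ be a subspace of dimension at most $k_0$. Put*
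$$b_{\mathcal H}=\frac1n\sum_H\Big|\sum_{i\in H}p_i\Big|^2,\qquad\omega=\sqrt{k_0/d}+\max_H\Big\{\sum_{i\in H}\operatorname{dist}(p_i,V_H)^2\Big\}^{1/2}.$$
*Then $\Lambda\ge b_{\mathcal H}/(1+\omega^2)$.*

*Proof.* Let $A_{ij}$ indicate that $i$ and $j$ share a cell. Then $A\in\mathcal A$ and $\|p\|_A^2=b_{\mathcal H}$. For $i\in H$, write $p_i=p_i^\parallel+p_i^\perp$, where $p_i^\parallel$ is the projection onto $V_H$. If $(y_l)$ is an orthonormal basis of $V_H$, then
$$\Big|\sum_{i\in H}U_ip_i^\parallel\Big|^2=\Big|\sum_l\Big\{\sum_{i\in H}(p_i^\top y_l)U_i\Big\}y_l\Big|^2\le k_0\Big|\sum_{i\in H}U_i\otimes p_i^\parallel\Big|^2.$$
Also $|\sum_{i\in H}U_ip_i^\perp|^2\le\sum_{i\in H}|U_i|^2\sum_{i\in H}|p_i^\perp|^2$. Summing over cells and using Lemma 1(c) gives $\|(U_ip_i)\|_A\le\omega\|U\|_\diamond$. Therefore
$$\sqrt{b_{\mathcal H}}\le\|e\|_\diamond+\omega\|U\|_\diamond\le\{(1+\omega^2)J_1(U)\}^{1/2}$$
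for every $U\in\mathcal U$. ∎
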